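# Continuous Implicit Function Theorems for Convex-Valued Multifunctions in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Clarke coderivative condition of Yang and Xu bounds the distance to the solution set of $0\in F(x,p)$ by a multiple of the residual. We show that, for every larger multiple, a solution satisfying the bound can be chosen continuously in $(x,p)$. We assume that $F$ is continuous, convex-valued, and locally Lipschitz in $x$, and that $x$ ranges over a weakly compactly generated Banach space. The coderivative is taken in $x$ alone. The condition on it is imposed either with a uniform tolerance, or pointwise together with a compactness assumption. In arbitrary Banach spaces, the same hypotheses on $F$ give continuous implicit functions over parameter spaces with property C, and over convex parameter sets under Lipschitz dependence on $p$. Conversely, local property C characterizes the metric parameter spaces over which the local theorem holds in all Banach spaces.

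## 1. Introduction

Let $X$ and $Y$ be Banach spaces, $P$ a metric space, and $F:X\times P\rightrightarrows Y$ a multifunction with $0\in F(x_0,p_0)$. Solving $0\in F(x,p)$ for $x$ produces the implicit multifunction
$$G(p):=\{x\in X\mid 0\in F(x,p)\}.\tag{1}$$
Two things are usually asked of an implicit function theorem. One is the metric regularity estimate
$$\operatorname{dist}(x,G(p))\le \frac1\sigma\operatorname{dist}(0,F(x,p)),\tag{2}$$
and the other is a solution that depends continuously on the data.

Estimates of type (2) go back to Robinson [1]. Ledyaev and Zhu [2] derived them from Fréchet coderivative conditions in smooth spaces. Huy et al. [3] used the Clarke coderivative in general Banach spaces. Yang and Xu [4, Theorem 3] weakened their condition by testing it only at almost nearest points of $F(x,p)$ and almost norming functionals. Metric versions are due to Ngai et al. [5] and Ioffe [6], and Cuong and Kruger [7] organized the primal and dual criteria into one hierarchy. These criteria produce solutions for one parameter at a time. Arutyunov et al. [8] give an example in which the solutions provided by their covering theorem cannot be chosen continuously.

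Continuous solutions are known for more special problems. Bartle and Graves [9] treated linear surjections, and Michael [10] treated convex solution sets. Dontchev [11] considered perturbations of regular mappings with convex-valued inverses. Arutyunov and Zhukovskiy [12] obtained continuous implicit functions, with estimates, for continuously differentiable equations in Banach spaces. For Lipschitz equations in finite dimensions, Arutyunov et al. [13] constructed continuous right inverses from the Clarke Jacobian; equations with a parameter are studied in [14].

In this paper we strengthen (2) to the existence, for every $\tau\in(0,\sigma)$, of a *continuous* map $R$ near $(x_0,p_0)$ with
$$R(x,p)\in G(p),\qquad \|R(x,p)-x\|\le\frac1\tau\operatorname{dist}(0,F(x,p)).\tag{3}$$
Besides the coderivative condition, we assume that $F$ is continuous, convex-valued, and locally Lipschitz in $x$. These assumptions are not made in [4], but (3) can fail if either convexity or the Lipschitz property is dropped (Examples 16 and 17). The graph of $F(\cdot,p)$ and the sets $G(p)$ need not be convex. Under these hypotheses we prove the following.

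* If $X$ is weakly compactly generated, for instance separable or reflexive, then (3) holds for all $Y$ and $P$ (Theorem 4).
* For arbitrary $X$, solutions satisfying the bound can be chosen continuously along any continuous family of data $(x,p)$ indexed by a metric C-space (Theorem 4). If $P$ is a convex subset of a normed space and $F$ is Lipschitz in $p$, then (3) holds in full (Theorem 9).
* A local continuous implicit function exists for all $X,Y,F$ if and only if $p_0$ has a neighborhood with property C (Theorem 11).

The main difficulty is that the coderivative is taken with $p$ frozen, and no semicontinuity of it in $p$ is assumed. A descent direction for one parameter may be useless for arbitrarily close parameters, so the usual pseudo-gradient construction [15] is not available on $X\times P$. Theorem 11 shows that this obstruction is real.

The coderivative condition of [4] contains a limit as a tolerance $\delta$ tends to zero. If the limit is taken separately at each $(x,p)$, even (2) can fail (Example 18); the proof in [4] needs $\delta$ to be independent of $x$. We therefore use either the uniform form of the condition, or a pointwise form together with a compactness property. That property is automatic when $Y$ is finite-dimensional or uniformly convex.

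Section 2 collects notation and selection lemmas. Section 3 contains the theorems, their consequences, and the examples.

## 2. Preliminaries

We write $B(x,r)$ for closed balls, $B_X$ for the closed unit ball of $X$, and $t_+:=\max\{t,0\}$. The space $Z:=X\times Y$ carries the sum norm. For $w=(u,v)\in Z$ we put $w^X:=u$, and for $M\in\mathbb N$ we put $C_M:=B_X\times MB_Y$.

A vector $w$ belongs to the Clarke tangent cone $T_c(z;A)$ if, whenever $A\ni z_n\to z$ and $s_n\downarrow0$, there are $w_n\to w$ with $z_n+s_nw_n\in A$. Its negative polar is the normal cone $N_c(z;A)$. The Clarke coderivative of $\Phi:X\rightrightarrows Y$ is
$$D_c^*\Phi(x,y)(y^*):=\{x^*\mid (x^*,-y^*)\in N_c((x,y);\operatorname{gph}\Phi)\}.$$
For a locally Lipschitz function $\varphi$, let
$$\varphi^\circ(z;w):=\limsup_{\zeta\to z,\ s\downarrow0}\frac{\varphi(\zeta+sw)-\varphi(\zeta)}s .$$
This is upper semicontinuous in $z$, and continuous and sublinear in $w$. The Clarke subdifferential $\partial_c\varphi(z)$ is the subdifferential of $\varphi^\circ(z;\cdot)$ at $0$. It is weak\* compact, and $\partial_c(\varphi_1+\varphi_2)\subset\partial_c\varphi_1+\partial_c\varphi_2$; see [16].

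Following [4], for $\delta\ge0$ we set
$$\Pi_\delta(0;A):=\{y\in A\mid \|y\|\le\operatorname{dist}(0,A)+\delta\},\qquad J_\delta(y):=\{y^*\mid \|y^*\|=1,\ \|y\|-\langle y^*,y\rangle\le\delta\}.$$

For nonempty $A,A'\subset Y$ and $\nu>0$, let
$$h_\nu(A,A'):=\sup_{\|y\|\le\nu}|\operatorname{dist}(y,A)-\operatorname{dist}(y,A')|.$$
A multifunction with nonempty values is called *continuous*, or *locally Lipschitz*, if it has this property for each pseudometric $h_\nu$. Neighborhoods and constants may depend on $\nu$. The corresponding properties for the Hausdorff distance imply these.

A Banach space is *weakly compactly generated* (WCG) if it contains a weakly compact absolutely convex set $K$ with $\bigcup_n nK$ dense. Separable spaces and reflexive spaces are WCG.

A metric space $T$ is a *C-space* if every sequence $(\mathcal U_n)$ of open covers has a *C-refinement*. This is a sequence $(\mathcal V_n)$ of families of pairwise disjoint open sets such that $\mathcal V_n$ refines $\mathcal U_n$ and $\bigcup_n\mathcal V_n$ covers $T$. Among metric spaces, finite-dimensional spaces are C-spaces, and property C passes to closed subspaces and countable unions, hence to open subspaces. The Hilbert cube is not a C-space. See [17, 18].

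**Lemma 1** (Uspenskij [19]). *Let $T$ be a metric C-space and $E$ a Banach space. Every multifunction $T\rightrightarrows E$ with open graph and nonempty contractible values has a continuous selection.*

The next two facts are standard.

**Lemma 2.** *Let $T$ be a metric space and $E$ a normed space.*

(a) *Let $C\subset E$ be convex, and let $\varphi:T\times C\to\mathbb R$ be continuous in the first variable and convex in the second. If $\theta:T\to\mathbb R$ is continuous and $\inf_C\varphi(t,\cdot)<\theta(t)$ for all $t$, then some continuous $v:T\to C$ satisfies $\varphi(t,v(t))<\theta(t)$ for all $t$.*

(b) *Let $C\subset E$ and let $O_w\subset T$, $w\in C$, be open. There are continuous maps $\omega_i:T\to E$, $i\in\mathbb N$, such that each $t\in\bigcup_wO_w$ has an index $i$ with $\omega_i(t)\in C$ and $t\in O_{\omega_i(t)}$.*

*Proof.* (a) Take a locally finite partition of unity $(\psi_w)_{w\in C}$ subordinate to the open sets $\{\varphi(\cdot,w)<\theta\}$, and put $v:=\sum_w\psi_ww$.

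(b) Let $\bigcup_n\mathcal B_n$ be a base of $T$ with each $\mathcal B_n$ discrete. For a basic set $B$, choose $w_B\in C$ with $B\subset O_{w_B}$ if possible, and put $w_B:=0$ otherwise. The maps
$$t\mapsto\sum_{B\in\mathcal B_n}\min\{1,l\operatorname{dist}(t,T\setminus B)\}\,w_B\qquad(n,l\in\mathbb N)$$
have the required property. ∎

The last lemma allows us to work with countably many directions in a nonseparable space. Let $X$ be WCG, with $K$ as above, and put $C_{n,M}:=(B_X\cap nK)\times MB_Y$. Let $T$ be a metric space and $\beta>0$. Let $\gamma:Z\times T\to\mathbb R$ be continuous, with each $\gamma_t:=\gamma(\cdot,t)$ locally Lipschitz.

For a family $\mathcal F$ of continuous maps $T\to Z$, write $\mathcal F(t):=\{\omega(t)\mid\omega\in\mathcal F\}$. Call $\mathcal F$ *saturated* if it is closed under rational linear combinations and has the following property. Let $t\in T$, let $n,M,m,l\in\mathbb N$, and let $Q$ be the convex hull of a finite subset of $\mathcal F(t)$. If some $w\in C_{n,M}$ satisfies
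$$\gamma_t(\zeta+sw)+\beta s<\gamma_t(\zeta)+2^{-l}\qquad(\zeta\in Q,\ 0\le s\le1/m),\tag{4}$$
then some $w\in C_{n,M}\cap\mathcal F(t)$ does so too. An increasing union of saturated families is saturated.

**Lemma 3.** (a) *Every countable family of continuous maps $T\to Z$ is contained in a countable saturated family.*

(b) *Let $\mathcal F$ be countable and saturated, let $0<\alpha<\beta$, and suppose that $\gamma_t^\circ(\bar z;\bar w)<-\beta$ for some $\bar w\in C_M$. Then there are $m\in\mathbb N$ and $\omega\in\mathcal F$ such that $u:=\omega(t)^X\in B_X$ and*
$$\inf_{\|v\|\le M}\ \max_{0\le s\le1/m}\big[\gamma_t(\zeta+s(u,v))-\gamma_t(\zeta)+\alpha s\big]=0\quad\text{for all }\zeta\in\mathcal F(t)\cap B(\bar z,1/m).\tag{5}$$

*Proof.* (a) Fix $n,M,m,l$ and finitely many members of the family, and let $Q$ be the convex hull of their values at $t$. For fixed $w$, the set of $t$ satisfying (4) is open, by compactness. Add the maps given by Lemma 2(b) for each of these countably many choices, and take the rational span. Repeat this countably many times and take the union.

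(b) Since $\bigcup_nC_{n,M}$ is dense in $C_M$, we may assume that $\bar w\in C_{n,M}$. Choose $\delta,L>0$ such that $\gamma_t$ is $L$-Lipschitz on $B(\bar z,\delta)$ and
$$\gamma_t(\zeta+s\bar w)+\beta s\le\gamma_t(\zeta)\qquad(\zeta\in B(\bar z,\delta),\ 0\le s\le\delta).$$
Take $m\ge(M+2)/\delta$. If $\mathcal F(t)\cap B(\bar z,1/m)$ is empty, take $\omega=0$. Otherwise list its points as $\zeta_1,\zeta_2,\dots$.

Choose inductively $w_l\in C_{n,M}\cap\mathcal F(t)$ satisfying (4) on
$$Q_l:=\operatorname{conv}\{\zeta_1,\dots,\zeta_l\}+\tfrac1m\operatorname{conv}\{0,w_1,\dots,w_{l-1}\}.$$
Saturation permits this, because $Q_l\subset B(\bar z,\delta)$ and so $\bar w$ satisfies (4) on $Q_l$.

Let $q\ge i$, let $w=\sum_{l\ge q}\theta_lw_l$ be a finite convex combination, and let $0\le s\le 1/m$. Pass from $\zeta_i$ to $\zeta_i+sw$ by adding the vectors $s\theta_lw_l$ in increasing order of $l$. The step with index $l$ starts in $Q_l$. Summing (4) therefore gives
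$$\gamma_t(\zeta_i+sw)+\beta s\le\gamma_t(\zeta_i)+2^{1-q}.\tag{6}$$

The sequence $(w_l^X)$ lies in $nK$, so it has a weak cluster point $\bar u$. By Mazur's theorem, $\bar u$ lies in the norm closure of $\operatorname{conv}\{w_l^X\mid l\ge q\}$ for every $q$. Choose a rational convex combination $u$ of the $w_l^X$ with $L\|u-\bar u\|<\beta-\alpha$. Then $u\in B_X$ and $u=\omega(t)^X$ for some $\omega\in\mathcal F$.

For each $q\ge i$ we can choose $w=(u',v)$ in (6) with $L\|u'-u\|\le\beta-\alpha$. Hence
$$\gamma_t(\zeta_i+s(u,v))+\alpha s\le\gamma_t(\zeta_i)+2^{1-q}\qquad(0\le s\le1/m).$$
Letting $q\to\infty$ proves (5), since the bracket in (5) vanishes at $s=0$. ∎

## 3. Implicit Multifunction Theorems

Write $F_p:=F(\cdot,p)$ and $f(x,p):=\operatorname{dist}(0,F(x,p))$. Given $r>0$, put
$$U:=B(x_0,r)\times B(p_0,r),\qquad U_+:=\{(x,p)\in U\mid \|x-x_0\|<r,\ 0\notin F(x,p)\}.$$
For $(x,p)\in U_+$ and $\delta\ge0$, the quantity considered in [4] is
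$$\sigma_\delta(x,p):=\inf\{\|x^*\|\mid x^*\in D_c^*F_p(x,y)(y^*),\ y\in\Pi_\delta(0;F_p(x))\cap B(0,r),\ y^*\in J_\delta(y)\},$$
with $\inf\emptyset=+\infty$. For $\tau>0$, let
$$D_\tau:=\{(x,p)\in U\mid f(x,p)<r,\ \ \tau\|x-x_0\|+f(x,p)<\tau r\}.$$
These sets increase with $\tau$.

**Theorem 4.** *Let $X,Y$ be Banach spaces, $P$ a metric space, $F:X\times P\rightrightarrows Y$ a multifunction with $0\in F(x_0,p_0)$, and $G$ as in (1). Suppose that there are $r,\sigma>0$ such that:*

(i) *on $U$, the multifunction $F$ is continuous with nonempty closed convex values, and each $F_p$ is locally Lipschitz;*

(ii) *one of the following holds:*

* (ii-a) $\ \lim_{\delta\downarrow0}\inf_{U_+}\sigma_\delta\ge\sigma$;
* (ii-b) *for each $(x,p)\in U_+$, we have $\sigma_0(x,p)\ge\sigma$, and every sequence $y_n\in F(x,p)$ with $\|y_n\|\to f(x,p)$ has a convergent subsequence.*

*Let $0<\tau<\sigma$, let $T$ be a metric space, and let $(a,\pi):T\to D_\tau$ be continuous. If $X$ is WCG or $T$ is a C-space, then there is a continuous $b:T\to X$ with*
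$$b(t)\in G(\pi(t)),\qquad\|b(t)-a(t)\|\le\frac1\tau f(a(t),\pi(t))\qquad(t\in T).\tag{7}$$
*In particular, if $X$ is WCG, there is a continuous $R:D_\tau\to X$ satisfying (3).*

The proof uses three lemmas, in which (i) and (ii) are assumed. Replace $P$ by $B(p_0,r)$, and compose $F$ with the radial retraction of $X$ onto $B(x_0,r)$. Then (i) holds on all of $X\times P$, the function $f$ is continuous, and $D_\tau$ is open. This does not affect (ii). Nor does it affect (7), which forces $\|b(t)-x_0\|<r$.

Put
$$\rho_p(x,y):=\operatorname{dist}(y,F(x,p)),\qquad g_p(x,y):=\|y\|+3\rho_p(x,y).$$
These functions are continuous in $(x,y,p)$, locally Lipschitz in $(x,y)$, and convex in $y$. Moreover,
$$g_p(x,y)\ge f(x,p)+2\rho_p(x,y),\qquad\inf_yg_p(x,y)=f(x,p).\tag{8}$$

**Lemma 5.** *Let $0<\beta<\sigma$. Consider $p\in P$ and $z=(x,y)$ with $\|x-x_0\|<r$ and $0<g_p(z)<r$.*

(a) *Under* (ii-a) *there is $M\in\mathbb N$, independent of $p$ and $z$, such that $g_p^\circ(z;w)<-\beta$ for some $w\in C_M$.*

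(b) *Under* (ii-b), *if $y\in\Pi_0(0;F_p(x))$, then $g_p^\circ(z;w)<-\beta$ for some $M\in\mathbb N$ and $w\in C_M$.*

*Proof.* We first recall why $\partial_c\rho_p(z)\subset N_c(z;\operatorname{gph}F_p)$ for $z\in\operatorname{gph}F_p$ (cf. Thibault [20]). Let $w\in T_c(z;\operatorname{gph}F_p)$, $z_n=(x_n,y_n)\to z$, and $s_n\downarrow0$. Choose $y_n'\in F_p(x_n)$ with $\|y_n'-y_n\|\le\rho_p(z_n)+s_n^2$. Then $(x_n,y_n')\to z$, so there are $w_n\to w$ with $(x_n,y_n')+s_nw_n\in\operatorname{gph}F_p$. With $L$ a local Lipschitz constant,
$$\rho_p(z_n+s_nw)\le\rho_p(z_n)+s_n^2+Ls_n\|w_n-w\|.$$
Thus $\rho_p^\circ(z;w)\le0$, which proves the inclusion. The sum rule now gives
$$\partial_cg_p(z)\subset\{0\}\times J_0(y)+N_c(z;\operatorname{gph}F_p)\qquad(0\ne y\in F_p(x)).\tag{9}$$

Next, suppose that $g_p^\circ(z;\cdot)\ge-\beta$ on $C_M$. The convex function
$$(u,v)\mapsto g_p^\circ(z;(u,v))+\beta\max\{\|u\|,\|v\|/M\}$$
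is then minimal at $0$. Hence there is
$$(x^*,\zeta^*)\in\partial_cg_p(z)\quad\text{with}\quad\|x^*\|+M\|\zeta^*\|\le\beta.\tag{10}$$

(a) Choose $\delta>0$ with $\inf_{U_+}\sigma_\delta>\beta$, and an integer $M>\beta$ with $2r\beta/M\le\delta$. Suppose that $g_p^\circ(z;\cdot)\ge-\beta$ on $C_M$. By continuity and convexity in $y$, every $y'\in Y$ satisfies
$$g_p(x,y')-g_p(x,y)\ge g_p^\circ(z;(0,y'-y))\ge-\frac\beta M\|y'-y\|.\tag{11}$$
For $y'\in F_p(x)$ this yields $3\rho_p(z)\le2\|y'-y\|$. Therefore $\rho_p(z)=0$, so $y\in F_p(x)$ and $0<\|y\|<r$.

Since $\beta/M<1$, taking $y'=0$ in (11) excludes $0\in F_p(x)$. Taking $y'\in F_p(x)$ with $\|y'\|\le\|y\|$ gives $\|y\|\le\|y'\|+\delta$. Thus $(x,p)\in U_+$ and $y\in\Pi_\delta(0;F_p(x))$.

By (9) and (10), $x^*\in D_c^*F_p(z)(j-\zeta^*)$ for some $j\in J_0(y)$. The functional $y^*:=(j-\zeta^*)/\|j-\zeta^*\|$ satisfies $\|y^*-j\|\le2\beta/M$, so $y^*\in J_\delta(y)$. Consequently
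$$\sigma_\delta(x,p)\le\frac{\|x^*\|}{\|j-\zeta^*\|}\le\frac{\beta-M\|\zeta^*\|}{1-\|\zeta^*\|}\le\beta,$$
a contradiction.

(b) Otherwise (10) has a solution for every $M$. A weak\* cluster point of these solutions has the form $(x^*,0)\in\partial_cg_p(z)$ with $\|x^*\|\le\beta$. By (9), $\sigma_0(x,p)\le\beta<\sigma$, a contradiction. ∎

The next lemma is the core of the paper. Its proof borrows two ideas from derivative-free optimization: searching along a dense sequence of directions [21, 22], and accepting steps up to summable errors [23]. Here the search runs for all parameters simultaneously, with step lengths continuous in the parameter.

**Lemma 6.** *Let $0<\tau<\sigma$, let $T$ be a metric space, and let $(a,\pi):T\to D_\tau$ and $c:T\to[0,\infty)$ be continuous. If $X$ is WCG or $\pi$ is constant, then there is a continuous $b:T\to X$ with*
$$f(b,\pi)\le c,\qquad\tau\|b-a\|\le(f(a,\pi)-c)_+.\tag{12}$$

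*Proof.* Put $f_0:=f(a,\pi)$. It suffices to construct $b$ on the open set $\{f_0>c\}$, because (12) makes its extension by $a$ continuous. So assume that $f_0>c$ on $T$. Fix $\tau<\alpha<\beta<\sigma$, and define
$$\varepsilon:=\min\Big\{\Big(\frac\alpha\tau-1\Big)(f_0-c),\ \frac{r-f_0}2\Big\},\qquad\varepsilon_k:=2^{-k-3}\varepsilon\quad(k\ge0),$$
$$\gamma_t(z):=\max\{g_{\pi(t)}(z),c(t)\}.$$
Under (ii-a), let $M_m$ be the integer $M$ of Lemma 5(a) for every $m$. Under (ii-b), let $M_m:=m$. Put
$$E_m(z,w,t):=\max_{0\le s\le1/m}[\gamma_t(z+sw)-\gamma_t(z)+\alpha s],\qquad e_m(z,u,t):=\inf_{\|v\|\le M_m}E_m(z,(u,v),t).$$
Both are nonnegative, and $E_m$ is convex in $v$. The continuity of $F$ for each $h_\nu$ and the compactness of $[0,1/m]$ show that $E_m$ is continuous in $(z,u,t)$, uniformly over $\|v\|\le M_m$. Hence $e_m$ is continuous.

*Step 1: the iteration.* We construct continuous maps $z_k=(x_k,y_k):T\to Z$, $k\ge 0$, where the first component of the initial map $z_0$ is $a$. By (8) and Lemma 2(a), its second component can be chosen so that $g_\pi(z_0)<f_0+\varepsilon/2$.

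List the triples $(j,i,m)\in\mathbb N^3$ as $\ell_1,\ell_2,\dots$, so that the first entry of $\ell_n$ is at most $n$. The iteration is divided into sweeps. Sweep $n$ performs moves labeled $\ell_1,\dots,\ell_n$, in that order. Under (ii-b), these moves are preceded by a reset.

A *reset* keeps the $X$-component of $z_k$ and uses Lemma 2(a) to choose a continuous $y_{k+1}$ with $g_\pi(z_{k+1})<f(z_k^X,\pi)+\varepsilon_k$. For a reset we put $\lambda_k:=0$.

A *move* labeled $(j,i,m)$ uses a continuous trial direction $\tilde u:T\to X$, defined as follows.

* If $X$ is WCG, then before sweep $n$ we choose, by Lemma 3(a), a countable saturated family $\mathcal F_n=\{\omega_{n,i}\mid i\in\mathbb N\}$. It is to contain the earlier families and all iterates constructed so far. Put $\tilde u(t):=\omega_{j,i}(t)^X$.
* If instead $\pi\equiv p$, apply Lemma 2(b) on the metric space $Z$ to the open sets $\{z\mid g_p^\circ(z;w)<-\beta\}$, $w\in C_M$. Do this for every $M$, and list all the resulting maps as $\omega_i:Z\to Z$. Put $\tilde u(t):=\omega_i(z_k(t))^X$.

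Let $u_k:=\tilde u/\max\{1,\|\tilde u\|\}$. By Lemma 2(a), choose a continuous $v_k:T\to M_mB_Y$ with
$$E_m(z_k,(u_k,v_k),\cdot)<e_m(z_k,u_k,\cdot)+\varepsilon_k.$$
Then set
$$\lambda_k:=\frac1m\Big(1-\frac{e_m(z_k,u_k,\cdot)}{\varepsilon_k}\Big)_+,\qquad z_{k+1}:=z_k+\lambda_k(u_k,v_k).\tag{13}$$

*Step 2: estimates.* Put $\Gamma_k(t):=\gamma_t(z_k(t))$. Wherever $\lambda_k>0$, we have $E_m(z_k,(u_k,v_k),\cdot)<2\varepsilon_k$. Thus every move, and by (8) every reset, satisfies
$$\Gamma_{k+1}+\alpha\lambda_k\le\Gamma_k+2\varepsilon_k.\tag{14}$$
Summing gives
$$\Gamma_k+\alpha\sum_{l<k}\lambda_l\le f_0+\varepsilon<r.$$
Since $\Gamma_k\ge c$, the choice of $\varepsilon$ implies $\tau\sum_l\lambda_l\le f_0-c$. Hence $z_k^X$ converges pointwise to a map $b$ with $\tau\|b-a\|\le f_0-c$. By the definition of $D_\tau$, the values of $b$ lie in $\operatorname{int}B(x_0,r)$. By (14), $\Gamma_k$ converges pointwise to a function $\Gamma_\infty$ with $c\le\Gamma_\infty<r$.

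*Step 3: $\Gamma_\infty=c$.* Suppose that $\Gamma_\infty(t)>c(t)$ for some $t$. We fix this $t$, omit it from the notation, and write $p=\pi(t)$.

We claim that, along infinitely many sweeps, the point at which the move $\ell_1$ starts converges to a point $\bar z=(b,\bar y)$ covered by Lemma 5, with $g_p(\bar z)=\Gamma_\infty$.

Under (ii-a), we have $\|y_{k+1}-y_k\|\le M\lambda_k$. The whole sequence $(z_k)$ converges, and the claim follows.

Under (ii-b), let $k$ run through the indices immediately following resets. Then $g_p(z_k)\to f(b,p)$, so $f(b,p)=\Gamma_\infty\in(0,r)$. Since $\|y_k\|<r$, continuity for $h_r$ gives $g_p(b,y_k)\to f(b,p)$. By (8), $\rho_p(b,y_k)\to0$ and $\|y_k\|\to f(b,p)$. The compactness in (ii-b) yields a subsequence of $(y_k)$ converging to some $\bar y\in\Pi_0(0;F_p(b))$. This proves the claim.

Call these sweeps *selected*. Within a sweep, a given label is preceded by a fixed finite list of moves, and $\lambda_k\to0$. Hence, for **every** fixed label, its starting point tends to $\bar z$ along the selected sweeps.

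Near $\bar z$ we have $\gamma_t=g_p$. Lemma 5 gives $\bar w\in C_M$ with $\gamma_t^\circ(\bar z;\bar w)<-\beta$, where $M\le M_m$ for all large $m$. We now find a label $(j,i,m)$ whose moves satisfy
$$e_m(z_k,u_k,t)=0\quad\text{in all sufficiently late selected sweeps.}\tag{15}$$

If $X$ is WCG, apply Lemma 3(b) to $\mathcal F:=\bigcup_n\mathcal F_n$, which contains every iterate. The map it provides is some $\omega_{j,i}$. Increasing $m$ preserves (5), so we may assume that $M_m\ge M$. Then (15) holds for $(j,i,m)$.

If $\pi$ is constant, choose $i$ such that $\omega_i(\bar z)=(u,v)\in C_M$ and $\gamma_t^\circ(\bar z;(u,v))<-\beta$. Take $m$ so large that $M_m\ge M$, that $\gamma_t$ is Lipschitz on $B(\bar z,(M+2)/m)$ with some constant $L$, and that
$$\gamma_t(\zeta+s(u,v))+\beta s\le\gamma_t(\zeta)\qquad(\zeta\in B(\bar z,1/m),\ 0\le s\le1/m).$$
For the label $(1,i,m)$, we have $u_k\to u$ along the selected sweeps. Eventually $L\|u_k-u\|\le\beta-\alpha$, and (15) follows.

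By (13) and (15), $\lambda_k=1/m$ infinitely often. This contradicts $\sum_k\lambda_k<\infty$.

*Step 4: conclusion.* By (8), $f(b,\pi)\le\Gamma_\infty=c$. By (14),
$$\alpha\|b-z_k^X\|\le\Theta_k:=\Gamma_k-c+2\sum_{l\ge k}\varepsilon_l.$$
The functions $\Theta_k$ are continuous and tend to zero pointwise. For all $t$ and $k$,
$$\limsup_{t'\to t}\|b(t')-b(t)\|\le2\Theta_k(t)/\alpha.$$
Letting $k\to\infty$ shows that $b$ is continuous. ∎

**Lemma 7.** *Let $0<\tau<\alpha<\sigma$ and let $T$ be a metric space. Suppose that for every open $T'\subset T$ and all continuous $(a,\pi):T'\to D_\alpha$ and $\varepsilon:T'\to(0,\infty)$, there is a continuous $\hat a:T'\to X$ with*
$$\alpha\|\hat a-a\|+f(\hat a,\pi)<f(a,\pi)+\varepsilon,\qquad f(\hat a,\pi)<\varepsilon.\tag{16}$$
*Then every continuous $(a,\pi):T\to D_\tau$ admits a continuous $b$ satisfying (7).*

*Proof.* As before, it suffices to work on the open set where $f_0:=f(a,\pi)>0$. Put
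$$\varepsilon:=\min\{(\alpha/\tau-1)f_0,\ (r-f_0)/2\},\qquad \varepsilon_k:=2^{-k-1}\varepsilon.$$
Starting from $a_0:=a$, obtain $a_{k+1}$ by applying (16) to $(a_k,\pi)$ and $\varepsilon_k$. At each stage,
$$\alpha\|a_k-a\|+f(a_k,\pi)\le f_0+\varepsilon\le\frac\alpha\tau f_0.\tag{17}$$
Thus $f(a_k,\pi)<r$ and $\alpha\|a_k-x_0\|+f(a_k,\pi)<\alpha r$, so the construction can continue.

For $k\ge1$, (16) gives $\alpha\|a_{k+1}-a_k\|<\varepsilon_{k-1}+\varepsilon_k$. Hence $a_k$ converges uniformly to a continuous $b$. By (16), $f(b,\pi)=0$, and (17) gives (7). ∎

*Proof of Theorem 4.* If $X$ is WCG, apply Lemma 6 with $c=0$. Taking $T=D_\tau$ and the identity map gives $R$.

Now let $T$ be a C-space, and fix $\alpha\in(\tau,\sigma)$. Open subsets of $T$ are C-spaces. By Lemma 7, it is enough to prove (16) for continuous data $(a,\pi):T'\to D_\alpha$ and $\varepsilon>0$ on a C-space $T'$.

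Put $f_0:=f(a,\pi)$, and decrease $\varepsilon$ so that
$$\varepsilon\le\min\{r-f_0,\ \alpha r-\alpha\|a-x_0\|-f_0\}.$$
Then the set
$$O(t):=\{x\mid\alpha\|x-a(t)\|+f(x,\pi(t))<f_0(t)+\varepsilon(t)\}$$
contains $a(t)$ and satisfies $O(t)\times\{\pi(t)\}\subset D_\alpha$.

Fix $t$ and put $p=\pi(t)$. Apply Lemma 6 on $O(t)\times[0,1]$, with $\alpha$ in place of $\tau$. At $(x,\lambda)$, take the initial point $x$, the constant parameter $p$, and the level $(1-\lambda)f(x,p)$. We obtain a continuous $H$ with
$$f(H(x,\lambda),p)\le(1-\lambda)f(x,p),\qquad\alpha\|H(x,\lambda)-x\|\le\lambda f(x,p).\tag{18}$$
In particular, $H$ takes values in $O(t)$, $H(x,0)=x$, and $f(H(x,1),p)=0$.

Let $E$ be the Banach space of continuous paths $\omega:[0,1]\to X$ with $\omega(0)=0$. Define
$$\Omega(t):=\{\omega\in E\mid a(t)+\omega([0,1])\subset O(t),\ \ f(a(t)+\omega(1),\pi(t))<\varepsilon(t)\}.$$
The graph of $\Omega$ is open, by continuity of $f$ and compactness of $[0,1]$.

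Identify $\omega\in\Omega(t)$ with the path $\xi=a(t)+\omega$. By (18), the path $s\mapsto H(a(t),s)$ belongs to $\Omega(t)$. The following two successive homotopies contract $\Omega(t)$ to it:
$$s\mapsto H(\xi(s),\lambda s)\quad(\lambda\text{ from }0\text{ to }1),\qquad s\mapsto H(\xi(\lambda s),s)\quad(\lambda\text{ from }1\text{ to }0).$$
They are continuous in the supremum norm, and they stay in $\Omega(t)$ by (18).

Lemma 1 gives a continuous selection $t\mapsto\omega_t$ of $\Omega$. The map $\hat a(t):=a(t)+\omega_t(1)$ satisfies (16). ∎

**Remark 8.** In [4, Theorem 3], estimate (2) is asserted for $\|x-x_0\|\le r/2$, $p\in B(p_0,r)$, and $f(x,p)<\mu$, where $\mu<\min\{r,r\sigma/2\}$. All these points lie in $D_\tau$ when $2\mu/r\le\tau<\sigma$. Under (i) and (ii), taking a one-point space $T$ and letting $\tau\uparrow\sigma$ therefore recovers that estimate with its modulus. When $X$ is WCG, the maps $R(\bar x,\cdot)$ give local continuous selections of $G$ through all nearby points of its graph. This strengthens the lower semicontinuity conclusion of [4, Theorem 9].

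The value $\tau=\sigma$ is not admissible in general. Consider $F(x,p)=\{\langle x^*,x\rangle-p\}$, where $\|x^*\|=1$ and $x^*$ does not attain its norm.

Since $\sigma_0\ge\sigma_\delta$, the inequality in (ii-b) follows from the pointwise condition of [4]. The compactness in (ii-b) holds if $Y$ is finite-dimensional or uniformly convex, or if $F$ has compact values.

**Theorem 9.** *Let $X,Y$ be arbitrary Banach spaces, and let $F$ satisfy* (i) *and* (ii) *of Theorem 4. Assume also that $P$ is a convex subset of a normed space and that*

(iii) *there is $l>0$ with $f(x,p)\le l\|p-p'\|$ whenever $p,p'\in B(p_0,r)$ and $x\in G(p')\cap B(x_0,r)$.*

*Then for each $\tau\in(0,\sigma)$ there is a continuous $R:D_\tau\to X$ satisfying (3).*

*Proof.* We keep the reductions made after Theorem 4; the set $P$ remains convex. Fix $\alpha\in(\tau,\sigma)$. By Lemma 7, it suffices to prove (16) for continuous $q=(a,\pi):T\to D_\alpha$ and $\varepsilon>0$ on an arbitrary metric space $T$.

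Let $W$ consist of the points $(t,x,p)\in T\times D_\alpha$ with
$$\alpha\|x-a(t)\|+|f(x,p)-f(q(t))|+l\|p-\pi(t)\|<\varepsilon(t).\tag{19}$$
This is an open neighborhood of the graph of $q$ in $T\times X\times P$. Using the distance to its complement, we find a continuous $\delta:T\to(0,1]$ such that $(t,x,p)\in W$ whenever $(x,p)\in X\times P$ and $\|(x,p)-q(t)\|<\delta(t)$.

Take a locally finite partition of unity $(\psi_{t'})_{t'\in T}$ subordinate to the sets $\{t\mid\|q(t')-q(t)\|<\delta(t)\}$. It defines a continuous map $\psi:T\to\ell_1(T)$ whose values have finite support. The vectors with exactly $n$ nonzero coordinates form a topological sum of subsets of $\mathbb R^n$. Thus $S:=\psi(T)$ is a countable union of finite-dimensional metric spaces, and hence a C-space.

Define $\Lambda:S\to X\times P$ by $\Lambda(\lambda):=\sum_{t'}\lambda_{t'}q(t')$. It is continuous because $q$ is bounded. Put $(a',\pi'):=\Lambda\circ\psi$. By convexity, $\|(a',\pi')-q\|<\delta$. Hence $\Lambda(S)\subset D_\alpha$, and $(a',\pi')$ satisfies (19).

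Apply Theorem 4 to $\Lambda$, with $\alpha$ in place of $\tau$, and compose the result with $\psi$. This gives a continuous $\hat a$ with
$$\hat a\in G(\pi')\cap B(x_0,r),\qquad \alpha\|\hat a-a'\|\le f(a',\pi').$$
By (iii) and (19), $f(\hat a,\pi)\le l\|\pi'-\pi\|<\varepsilon$, and
$$\alpha\|\hat a-a\|+f(\hat a,\pi)\le\alpha\|a'-a\|+f(a',\pi')+l\|\pi'-\pi\|<f(a,\pi)+\varepsilon.$$
This is (16). ∎

**Remark 10.** Condition (iii) follows from the Lipschitz hypothesis of [4, Theorem 7], whose conclusion is that $G$ is Lipschitz-like. The next theorem shows that, without an extra hypothesis such as (iii), the alternative "$X$ is WCG or $T$ is a C-space" cannot be removed from Theorem 4.

**Theorem 11.** *For a metric space $(P,d)$ and $p_0\in P$, the following are equivalent.*

(a) *Some neighborhood of $p_0$ is a C-space.*

(b) *For all Banach spaces $X,Y$ and every $F$ with $0\in F(x_0,p_0)$ that satisfies* (i) *and* (ii) *of Theorem 4, $G$ has a continuous selection $b$ near $p_0$ with $b(p_0)=x_0$.*

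(c) *Statement* (b) *holds in the special case where $X=\ell_1(P\setminus\{p_0\})$, $Y=\mathbb R$, $\sigma=1$, and $F$ is single-valued and $1$-Lipschitz in $x$.*

*Proof.* For (a)⇒(b), apply Theorem 4 on a small open neighborhood of $p_0$, with $a\equiv x_0$ and $\pi$ the inclusion. The implication (b)⇒(c) is immediate. Assuming that (a) fails, we construct a counterexample to (c).

*The covers.* Put $Q_i:=\{p\mid2^{-i-1}\le d(p,p_0)\le2^{-i}\}$. Property C passes to countable unions, so the set $I$ of indices $i\in\mathbb N$ for which $Q_i$ is not a C-space is infinite. For each $i\in I$, choose a sequence of relatively open covers of $Q_i$ that has no C-refinement. Index this sequence as $\mathcal U^i_{k,j}$, $1\le j\le k<\infty$.

Let $P':=P\setminus\{p_0\}$. Each $q\in P'$ lies in at most two of the sets $Q_i$ and has a neighborhood missing all the others. For each $k$ we can therefore choose an open neighborhood $N_k(q)\subset P'$ of $q$ such that
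$$N_k(q)\cap Q_i\ \text{ is contained in a member of }\ \mathcal U^i_{k,j}\qquad(i\in I,\ j\le k).\tag{20}$$
Choose continuous $\chi_{q,k}:P\to[0,1]$ vanishing at $q$ and equal to $1$ outside $N_k(q)$. The function $\theta_q:=\sup_k\chi_{q,k}/k$ is continuous, being a uniform limit of finite maxima. It satisfies
$$\theta_q(q)=0,\qquad\theta_q(p_0)=1,\qquad\theta_q(p)<1/k\ \Longrightarrow\ p\in N_k(q).\tag{21}$$

*The equation.* On $\ell_1(P')\times P$ define $F:=\{\varphi\}$, where
$$\varphi(x,p):=\sum_{q\in P'}\operatorname{sgn}(x_q)\big(|x_q|-\theta_q(p)\big)_+-d(p,p_0).\tag{22}$$
This function is $1$-Lipschitz in $x$. For fixed $x$, the series converges uniformly in $p$. Hence $\varphi$ is continuous, and (i) holds with $x_0=0$ and $r=1$.

By (21), $\varphi(\cdot,p_0)=0$ on the unit ball, so $U_+$ contains no point with $p=p_0$. For $p\ne p_0$, the unit vector $e_p$ satisfies
$$\varphi(x+se_p,p)=\varphi(x,p)+s\qquad(s\in\mathbb R).$$
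Thus $\pm(e_p,1)$ are Clarke tangent to $\operatorname{gph}F_p$ everywhere. Every $x^*\in D_c^*F_p(x,y)(y^*)$ therefore satisfies $\langle x^*,e_p\rangle=y^*$. Both forms of (ii) hold with $\sigma=1$.

*No continuous selection exists.* Suppose that $b$ is a selection as in (c). Choose $i\in I$ so large that $b$ is defined on $Q_i$ and $\|b\|\le1$ there. For a nonempty finite set $A\subset P'$, put
$$V_A:=\Big\{p\in Q_i\ \Big|\ \min_{q\in A}b_q(p)>\sup_{q\notin A}b_q(p)\Big\}.$$
These sets are open in $Q_i$. Distinct sets $A$ of the same cardinality give disjoint sets $V_A$.

Fix a linear order on $P'$, and let $q_j(A)$ be the $j$th element of $A$. The family
$$\mathcal V_{k,j}:=\{V_A\cap N_k(q_j(A))\mid |A|=k\}$$
is disjoint and open, and by (20) it refines $\mathcal U^i_{k,j}$.

Let $p\in Q_i$. Since $\varphi(b(p),p)=0$ and $d(p,p_0)>0$, some term of the series in (22) is positive. Thus $b_q(p)>\theta_q(p)\ge0$ for some $q$. The set $A:=\{q'\mid b_{q'}(p)\ge b_q(p)\}$ is finite. Only finitely many coordinates exceed $b_q(p)/2$, so $p\in V_A$.

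With $k:=|A|$ we have $k\,b_q(p)\le\|b(p)\|\le1$. Hence $\theta_q(p)<1/k$, and $p\in N_k(q)$ by (21). As $q=q_j(A)$ for some $j\le k$, the families $\mathcal V_{k,j}$ together cover $Q_i$. They form a C-refinement, contrary to the choice of the covers. ∎

**Remark 12.** Every ball in an infinite-dimensional Banach space contains a copy of the Hilbert cube. So (b) fails, for example, for $P=\ell_2$, although (2) holds for the equation (22). Pixley [24] found an obstruction to nonconvex selections on infinite-dimensional domains, and Uspenskij [19] characterized property C by selections of multifunctions with open graph. Theorem 11 shows that a single scalar equation, with Lipschitz constant and regularity modulus both equal to one, already detects local property C.

**Corollary 13.** *Let $X$ be WCG and $P$ a metric space. Let $\varphi:U\to\mathbb R$ be continuous, with $\varphi(x_0,p_0)\le0$ and each $\varphi_p:=\varphi(\cdot,p)$ locally Lipschitz. Suppose that*
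$$\operatorname{dist}(0,\partial_c\varphi_p(x))\ge\sigma>0\quad\text{whenever }\|x-x_0\|<r\text{ and }\varphi(x,p)>0.$$
*Then for each $\tau\in(0,\sigma)$ there is a continuous $R$ near $(x_0,p_0)$ with*
$$\varphi(R(x,p),p)\le0,\qquad\|R(x,p)-x\|\le\varphi(x,p)_+/\tau.$$

*Proof.* Put $F:=[\varphi,\infty)$. At a point of $U_+$, the only nearest point is $y=\varphi(x,p)$. We have $J_0(y)=\{1\}$ and $D_c^*F_p(x,y)(1)=\partial_c\varphi_p(x)$. Thus (i) and (ii-b) hold, and Theorem 4 applies. ∎

**Corollary 14.** *Let $X,Y$ be arbitrary Banach spaces. Let $\Phi:X\rightrightarrows Y$ be locally Lipschitz on $B(x_0,r)$ with nonempty closed convex values, and let $p_0\in\Phi(x_0)$. Suppose that $F(x,p):=\Phi(x)-p$ satisfies* (ii) *with $P=Y$. Then for each $\tau\in(0,\sigma)$ there is a continuous $R$ near $(x_0,p_0)$ with*
$$R(x,p)\in\Phi^{-1}(p),\qquad\|R(x,p)-x\|\le\operatorname{dist}(p,\Phi(x))/\tau.$$

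*Proof.* Since $\operatorname{dist}(y,F(x,p))=\operatorname{dist}(y+p,\Phi(x))$, condition (i) holds, and (iii) holds with $l=1$. Apply Theorem 9. ∎

**Remark 15.** Corollary 14 is a continuous counterpart of [4, Corollary 11]. Corollary 13 applies to $\varphi=\|\psi\|$ (Euclidean norm), where $\psi:\mathbb R^n\times P\to\mathbb R^m$ is continuous, locally Lipschitz in $x$, and zero at $(x_0,p_0)$. By the chain rule [16], it suffices that $\|A^{\top}y\|\ge\sigma\|y\|$ for all $y$ and all $A$ in the Clarke Jacobian of $\psi(\cdot,p)$, at the points of $U$ where $\psi\ne0$. No relation between the Jacobians at different parameters is needed, and no rank condition is imposed at solutions.

We end with three examples concerning hypotheses (i) and (ii).

**Example 16** (convexity cannot be dropped). Let $X=Y=\mathbb R$, $x_0=0$, $S:=\{0\}\cup\{1/n\mid n\in\mathbb N\}$, and $F(x,p):=x-S$. The graph of $F_p$ is invariant under translations along $(1,1)$. So both forms of (ii) hold with $\sigma=1$, and all of (i) holds except convexity. Take $a(t)=t$ on a small interval $T=[0,\eta]$. A map $b:T\to S$ satisfying (7) fixes $S\cap T$, whereas every continuous map $T\to S$ is constant.

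**Example 17** (the Lipschitz property cannot be dropped). Let $X=\mathbb R^2$ with the maximum norm, let $P$ be a point, and put $c=1/100$. Define
$$\varphi(\xi,\eta):=c-\xi+2\sqrt{(\xi_+^2-|\eta|)_+},\qquad F:=[\varphi,\infty),$$
and take $x_0=(c,c^2)$ and $r=1/4$. Then $F$ is continuous and convex-valued.

At every point of its graph over $B(x_0,r)$ there is a Clarke tangent $(u,-1)$ with $\|u\|=1$. On the half-line $\{\eta=0,\ \xi>0\}$, take $u=(-1,0)$, since $\partial\varphi/\partial\xi$ is continuous near it and equals $1$ on it. Elsewhere take $u=(1,2\xi_+\operatorname{sgn}\eta)$. Indeed, increasing $\xi$ by $s$ and $|\eta|$ by $(\xi+s)_+^2-\xi_+^2$ lowers $\varphi$ by exactly $s$. The vertical vector $(0,1)\in X\times\mathbb R$ is also tangent. Hence both forms of (ii) hold with $\sigma=1$.

The segment $T=\{c\}\times[-c^2,c^2]$ lies in $D_{1/2}$; let $a$ be its inclusion. A continuous $b$ satisfying (7) would fix both endpoints, so $b(T)$ would meet the line $\eta=0$. But $\varphi(\xi,0)=c+|\xi|>0$, so that line contains no solution.

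**Example 18** (the pointwise limit alone is insufficient). Let $X=P=\mathbb R$, $Y=\ell_1$, $x_0=p_0=0$, and $r=1$. Put
$$\varphi_n(x,p):=|p|+\sqrt{(x-1/n)^2+n^{-4}}+2/n,$$
$$F(x,p):=\operatorname{cl}\Big\{(\lambda_n\varphi_n(x,p))_n\ \Big|\ \lambda_n\ge0,\ \sum_n\lambda_n=1\Big\}.$$
This multifunction is convex-valued and Lipschitz for the Hausdorff distance, so (i) holds. Write $\kappa:=|x|+|p|$. Then $\varphi_n\ge\kappa+1/n$ and $\varphi_n\to\kappa$, so $f(x,p)=\kappa$. Consequently $0\in F(0,0)$, while $G(p)=\emptyset$ for $p\ne0$. Thus (2) fails.

Nevertheless, $\lim_{\delta\downarrow0}\sigma_\delta(x,p)\ge1$ at every point of $U_+$. To see this, fix such a point, so that $\kappa>0$. Near it the closure in the definition of $F$ is redundant, and $\lambda\in\ell_1$ depends continuously on the point of $\operatorname{gph}F_p$. The derivatives $\varphi_n'$ in $x$ are continuous and bounded by $1$. By dominated convergence, $\pm(1,(\lambda_n\varphi_n'(x))_n)$ are Clarke tangents. Every $x^*\in D_c^*F_p(x,y)(y^*)$ therefore satisfies
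$$x^*=\sum_ny_n^*\lambda_n\varphi_n'(x).$$
If $y\in\Pi_\delta(0;F_p(x))$ and $y^*\in J_\delta(y)$, then
$$\sum_n\lambda_n/n\le\delta,\qquad\sum_n\lambda_n(1-y_n^*)\le\delta/\kappa.$$
Finally, $\varphi_n'(x)$ tends to $1$ if $x>0$ and to $-1$ if $x\le0$. Hence $|x^*|\to1$ as $\delta\downarrow0$, uniformly over these choices of $y$ and $y^*$.

Thus [4, Theorem 3] is false when its limit is read pointwise in $(x,p)$. Likewise, the uniformity in (ii-a) and the compactness in (ii-b) cannot simply be omitted.
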